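# Penalized Stochastic Gradient Methods Without Variance Reduction: A Nearly Linear Rate and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When linear constraints are replaced by softplus penalties and sampled one at a time, the gradient noise does not vanish at the solution. We ask how fast a smooth strongly convex problem can be solved by taking predetermined linear combinations of these stochastic gradients, as SGD and momentum methods do. We show that the optimal error after $K$ samples is $\exp(-\sqrt K)$, up to powers of $\log K$ in the exponent. The upper bound is attained by a nested penalty method whose inner loop is SGD with a repulsive proximal term. It stores three vectors and uses no variance reduction, dual variables, projections, or problem constants. For twice differentiable objectives it needs no nondegeneracy assumption. It reaches distance $\epsilon$ with $\tilde O(\log^2(1/\epsilon))$ samples, whereas earlier bounds for stochastic penalty methods are polynomial in $1/\epsilon$ even with variance reduction. The lower bound holds for all such methods with polynomially bounded coefficients, already for well-conditioned quadratics with two constraints.

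## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x)\qquad\text{s.t.}\quad a_i^\top x\le b_i,\quad i=1,\dots,m,\tag{1.1}$$
where $F$ is smooth and strongly convex, $\nabla F$ is available, and the constraints are sampled at random. Li, Grigas and Atamtürk [13] approach its solution $x^*$ by minimizing
$$F_{\xi,\delta}(x):=F(x)+\xi\sum_{i=1}^m\delta\log\big(1+e^{(a_i^\top x-b_i)/\delta}\big)\tag{1.2}$$
for a fixed penalty parameter $\xi$ and a decreasing sequence of smoothness parameters $\delta$. With $\sigma(t):=1/(1+e^{-t})$ and a uniformly random index $i$, the natural unbiased estimate of $\nabla F_{\xi,\delta}(x)$ is
$$g_\delta(x,i):=\nabla F(x)+m\xi\,\sigma\big((a_i^\top x-b_i)/\delta\big)a_i.\tag{1.3}$$

The sampled term has to balance $\nabla F(x^*)$ on average, so its variance generally stays bounded away from zero. The $\tilde O(1/\sqrt\epsilon)$ complexity stated in [13] is for SVRG with catalyst acceleration [15], which removes this variance. Most experiments in [13], however, use (1.3) directly, with or without momentum. On their support vector machine instance, plain SGD even outperforms SVRG without screening. This suggests asking how fast one can converge with (1.3) alone.

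**Definition 1.1.** A *fixed-coefficient method* with $K$ steps consists of deterministic numbers $\delta_j>0$ and $c_{kj}\in\mathbb R$. From a starting point $y_0$ it computes
$$y_k=y_0-\sum_{j<k}c_{kj}\,g_{\delta_j}(y_j,i_j),\qquad k=1,\dots,K,$$
where $i_0,i_1,\dots$ are independent and uniform, and it returns $y_K$.

This is a stochastic version of the oblivious methods of Arjevani and Shamir [3]. It contains SGD, heavy-ball and Nesterov momentum, and iterate averaging, with any predetermined schedule.

To our knowledge, the existing guarantees for stochastic penalty methods on (1.1) are all polynomial in $1/\epsilon$. This includes those of Nedić and Tatarenko [19], Mishchenko and Richtárik [17], and Fercoq et al. [8], as well as the extension of [13] to nonlinear constraints [14]. The recent hinge-proximal methods of Rajoriya, Pradhan and Rajawat [20] reach root-mean-square distance $\epsilon$ in $O(\epsilon^{-2})$ steps, or in $O(\epsilon^{-1})$ steps with variance reduction. Several of these works also sample the objective, which we do not (see Remark 4.3). Linear rates are known for methods that keep a dual variable for each constraint [18]. For smooth finite sums they can also be obtained by recognizing repeated samples and rounding their frequencies [2]. Neither mechanism is available in Definition 1.1.

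Our starting point is that, near $x^*$, the noise in (1.3) is essentially normal to the optimal face. Duchi and Ruan [7] and Davis, Drusvyatskiy and Jiang [5] show, for nondegenerate problems, that only tangential noise contributes to the leading $1/\sqrt K$ error of stochastic approximation. They do not determine the rate when that term is zero. For sharp problems, which have no tangential directions, geometrically decaying steps converge linearly [4]. The difficulty is to handle both kinds of directions at once: the normal noise calls for tiny steps, while tangential progress calls for large ones.

The closest work is that of Davis and Jiang [6]. They minimize a broad class of nonsmooth functions with $O(\log^3(1/\epsilon))$ oracle calls, one logarithm being the cost of a line search. We borrow their idea of spending logarithmically many calls to remove the normal component of a search direction. Their method is adaptive, uses exact subgradients and function values, and needs an active manifold, which in our setting corresponds to strict complementarity. Ours is a fixed linear recursion driven by noisy gradients, and it also covers degenerate solutions. Products of logarithms appear as well in the work of Kelner et al. [12] on objectives with separated scales. Our design was also guided by noise shaping in sigma-delta quantization [9].

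**Contributions.** First, we give a fixed-coefficient method, depending only on $K$, whose error is at most $\exp(-\sqrt K/(4\log^4K))$ with high probability once $K$ exceeds an instance-dependent threshold. Under strict complementarity the result extends to smooth convex constraints. Second, we show that no fixed-coefficient method with $|c_{kj}|\le\Gamma$ can guarantee error $\exp(-4\sqrt{K\log(6K\Gamma)})$. Hence, for polynomially bounded coefficients, the sample complexity is $\log^2(1/\epsilon)$ up to powers of $\log\log(1/\epsilon)$.

**Organization.** Section 2 describes the penalized problem near $x^*$. Section 3 presents and analyzes the method, Section 4 proves the lower bound, and Section 5 discusses limitations. Two probabilistic lemmas are proved in Appendix A.

## 2. The Penalty Reformulation Near the Optimal Face

All norms are Euclidean. Let $\Lambda^*$ be the set of optimal multipliers of (1.1), and let $\bar\xi:=\inf_{\lambda\in\Lambda^*}\|\lambda\|_\infty$. We split the constraints that are active at $x^*$ into
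$$B:=\{i:\lambda_i>0\text{ for some }\lambda\in\Lambda^*\},\qquad W:=\{j\notin B:a_j^\top x^*=b_j\}.$$
Strict complementarity means $W=\emptyset$. Let $\varsigma$ be the smallest slack of an inactive constraint at $x^*$, with $\varsigma:=1$ if there is none.

**Assumption 2.1.**

1. $F$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$.
2. Problem (1.1) is feasible, and $\|a_i\|=1$ for all $i$.
3. $\xi>\bar\xi$.
4. Either $W=\emptyset$, or $\nabla F$ has one-sided directional derivatives at $x^*$.

Item 4 holds for every constraint system when $F$ is twice differentiable. We do not assume a Slater point, independent active constraints, or unique multipliers.

In Sections 2 and 3 we translate coordinates so that $x^*=0$. Let $P$ be the orthogonal projection onto
$$\mathcal T:=\{x:a_i^\top x=0\text{ for all }i\in B\},$$
and let $P^\perp:=I-P$. We call $Px$ and $P^\perp x$ the tangential and normal parts of $x$. The optimality conditions give $P\nabla F(0)=0$ and $\|\nabla F(0)\|\le m\xi$. We also write
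$$\lambda_{\delta,i}(x):=\xi\sigma\big((a_i^\top x-b_i)/\delta\big),\qquad E_\delta(x):=\sum_{j\notin B}\lambda_{\delta,j}(x).$$

The next lemma is analogous to the decomposition of logistic regression into strongly convex and separable parts by Ji and Telgarsky [11].

**Lemma 2.2.**

1. *There is $w\in\mathcal T$ with $a_j^\top w\le-1$ for all $j\in W$.*
2. *There is $\gamma\in(0,m\xi]$ such that, for all $x$ and all $\delta>0$,*
$$\langle\nabla F_{\xi,\delta}(x),P^\perp x\rangle\ge\big(\gamma-L\|x\|-E_\delta(x)\big)\|P^\perp x\|-m\xi\delta.\tag{2.1}$$

*Proof.* The convex set $\Lambda^*$ contains a point with all entries below $\xi$ and a point that is positive on $B$. A suitable convex combination $\lambda^\circ$ satisfies $0<\lambda_i^\circ<\xi$ for all $i\in B$.

If $W=\emptyset$, take $w=0$. Otherwise, suppose Claim 1 fails. Gordan's theorem, applied to the vectors $Pa_j$, gives an identity $\sum_{j\in W}\alpha_ja_j=\sum_{i\in B}\alpha_i'a_i$ with $\alpha\ge0$ and $\alpha\ne0$. Extend $\alpha$ and $\alpha'$ by zeros. For small $s>0$, the vector $\lambda^\circ+s(\alpha-\alpha')$ is an optimal multiplier with a positive entry in $W$, a contradiction.

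For Claim 2, the vectors $a_i$, $i\in B$, span $\mathcal T^\perp$, so we can choose $\gamma\in(0,m\xi]$ with
$$\sum_{i\in B}\min\{\lambda_i^\circ,\xi-\lambda_i^\circ\}\,|a_i^\top x|\ge\gamma\|P^\perp x\|\quad\text{for all }x.\tag{2.2}$$
Write
$$\nabla F_{\xi,\delta}(x)=\nabla F(x)-\nabla F(0)+\sum_{i\in B}(\lambda_{\delta,i}(x)-\lambda_i^\circ)a_i+\sum_{j\notin B}\lambda_{\delta,j}(x)a_j.$$
For $i\in B$, let $t=a_i^\top x=a_i^\top P^\perp x$. Since $\max\{t,0\}-t\sigma(t/\delta)=|t|\sigma(-|t|/\delta)\le\delta$, we have
$$(\lambda_{\delta,i}(x)-\lambda_i^\circ)t\ge\min\{\lambda_i^\circ,\xi-\lambda_i^\circ\}|t|-\xi\delta.$$
Summing over $B$ and applying Cauchy–Schwarz to the other terms gives (2.1). ∎

Let $x^*_{\xi,\delta}$ be the minimizer of (1.2). The exponential tail of the softplus function pushes this point away from the constraints in $W$ by a fixed fraction of its distance to $x^*$. This is how we will handle degenerate problems.

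**Proposition 2.3.** *There is a constant $C$ such that, for all sufficiently small $\delta$,*
$$\|P^\perp x^*_{\xi,\delta}\|\le C\delta,\qquad\|x^*_{\xi,\delta}\|\le C\delta\log\frac1\delta,\qquad a_j^\top x^*_{\xi,\delta}\le-\frac\delta2\log\frac1\delta\quad(j\in W).$$

*Proof.* Write $x=x^*_{\xi,\delta}$. Since $\xi>\bar\xi$, the origin minimizes the hinge-penalized function $F_{\xi,0}$. Moreover $0\le F_{\xi,\delta}-F_{\xi,0}\le m\xi\delta$. As in [13], strong convexity gives $\|x\|^2\le2m\xi\delta/\mu$.

For small $\delta$, at any point of norm at most $\varsigma/2$, each inactive constraint has $\lambda_{\delta,j}\le\xi e^{-\varsigma/(2\delta)}\le\delta$. Taking the inner product of $\nabla F_{\xi,\delta}(x)=0$ with $w$ therefore yields
$$\sum_{j\in W}\lambda_{\delta,j}(x)\le\|w\|(L\|x\|+m\delta).\tag{2.3}$$
Thus $L\|x\|+E_\delta(x)\le\gamma/2$ for small $\delta$, and (2.1) gives $\|P^\perp x\|\le2m\xi\delta/\gamma$.

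Next let $z:=P^\perp x+2\delta\log(1/\delta)w$. For small $\delta$ and $j\in W$ we have $a_j^\top z\le-\delta\log(1/\delta)$, so $\lambda_{\delta,j}(z)\le\xi\delta$. Because $z-x\in\mathcal T$, strong convexity gives
$$\mu\|z-x\|\le\|P\nabla F_{\xi,\delta}(z)\|\le L\|z\|+E_\delta(z)=O(\delta\log(1/\delta)).$$
This proves the second bound.

By (2.3) it follows that $\sigma(a_j^\top x/\delta)=O(\delta\log(1/\delta))$ for $j\in W$. For small $\delta$ this is less than $\sqrt\delta/2\le\sigma(-\frac12\log(1/\delta))$, which proves the third bound. ∎

*Remark 2.4.* The constant must depend on the geometry of the constraints. Take $F(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $\xi=1$, $b=0$, and $a_{1,2}=(\sqrt\delta,\pm\sqrt{1-\delta})$. Then $x^*=0$ and $x^*_{\xi,\delta}=(-u\sqrt\delta,0)$, where $u=2\sigma(-u)$ and hence $u>1/2$. For small $\delta$ this violates the geometry-free bound $m\delta\log(\xi/(\mu\delta))$ stated in [13, Theorem 2.4, Claim 2]. We do not use that bound.

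We control the noise with the following form of Hajek's drift bound [10], proved in Appendix A.

**Lemma 2.5.** *Let $(z_k)$ be a process in $\mathbb R^n$ adapted to $(\mathcal F_k)$, with $z_0$ deterministic, and let $\nu$ be a stopping time. Let $s>0$, $\beta\in(0,1]$ and $R\ge s/\beta$. Suppose that on $\{k<\nu\}$ we have $\|z_{k+1}-z_k\|\le s$, and*
$$\mathbb E[\langle z_{k+1}-z_k,z_k\rangle\mid\mathcal F_k]\le-\beta s\|z_k\|\quad\text{whenever }\|z_k\|\ge R.$$
*Then, for all $k\ge0$ and $D>0$,*
$$\mathbb P\Big(k\le\nu,\ \|z_k\|\ge\max\{\|z_0\|-k\beta s/4,\ R+s\}+D\Big)\le17\beta^{-2}e^{-\beta D/(2s)}.$$

## 3. Nested Method with Repulsion and Complexity Analysis

Our method has the nested structure of [13], with a different inner loop.

> **Algorithm 1: Nested Penalty Method with Repulsion**
>
> **Parameters:** integers $Q\ge2$ and $T\ge1$. Set $\rho:=Q^{-2}$, $\omega:=1+\rho$, and
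> $$\delta_t:=Q^{-3}\omega^{-2t},\qquad\tau_t:=Q^2+2t,\qquad h_t:=\delta_t(\omega^{\tau_t}-1)/\rho.$$
> **Initialize:** starting at $x_{\rm init}$, take $Q^8$ steps $y\leftarrow y-Q^{-5}g_\rho(y,i)$, each with a fresh index $i$. Call the result $x_0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Set $v_t:=0$ if $t=0$, and $v_t:=\omega^{-t}(x_0-x_1)/h_0$ otherwise.
> 2. Set $y_0:=x_t$. For $k=0,\dots,\tau_t-1$, draw a fresh index $i_k$ and set
> $$y_{k+1}:=y_k-\delta_t\big(g_{\delta_t}(y_k,i_k)-v_t\big)+\rho(y_k-x_t).$$
> 3. Set $x_{t+1}:=y_{\tau_t}$.

Step 2 is SGD with step size $\delta_t$ on the function
$$F_{\xi,\delta_t}(y)-v_t^\top y-\frac{\rho}{2\delta_t}\|y-x_t\|^2.$$
The last term is the catalyst proximal term with its sign reversed. Writing $g_j:=g_{\delta_t}(y_j,i_j)$ and unrolling the recursion gives
$$y_k-x_t=-\delta_t\sum_{j<k}\omega^{k-1-j}(g_j-v_t).\tag{3.1}$$
The weights in (3.1) sum to at most $h_t$, with equality at $k=\tau_t$. Since $2\le\omega^{Q^2}\le3$,
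$$h_t=(\omega^{Q^2}-\omega^{-2t})/Q\in[1/Q,\,3/Q].\tag{3.2}$$

In normal directions, the restoring force (2.1) dominates the repulsion and keeps the error of order $Q\delta_t$. In tangential directions, the repulsion amplifies the exponentially small step $\delta_t$ into a gradient step of length $h_t$, which does not decay. The tilt $v_t$ implements the classical Newton homotopy [1]. It makes the outer iterates approach $x^*$ along an almost straight line, which keeps them clear of the constraints in $W$.

**Theorem 3.1.** *Under Assumption 2.1 there are $Q_0,c>0$, depending on the instance, $\xi$ and $x_{\rm init}$, with the following property. For all $Q\ge Q_0$ and $T\ge1$, Algorithm 1 uses $K_T=Q^8+Q^2T+T(T-1)$ stochastic gradients, and with probability at least $1-K_Te^{-cQ}$,*
$$\|x_t-x^*\|\le2^{-t/Q^2}\qquad\text{for }t=0,\dots,T.$$
*If $W=\emptyset$, then $Q_0$ and $1/c$ are bounded by a polynomial in $L$, $1/\mu$, $m$, $\xi$, $1/\gamma$, $1/\varsigma$ and $\|x_{\rm init}-x^*\|$, independently of $n$.*

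We first treat the initialization and a single stage. Below, "for large $Q$" refers to a threshold that does not depend on $t$ or $T$.

**Lemma 3.2.** *There are constants $C_0\ge1$ and $c>0$ such that, for large $Q$, with probability at least $1-e^{-cQ}$,*
$$\|Px_0\|\le C_0\rho\log Q,\qquad\|P^\perp x_0\|\le C_0\rho,\qquad a_j^\top Px_0\le-\tfrac12\rho\log Q\quad(j\in W).\tag{3.3}$$

*Proof.* Let $z_k$ be the $k$th iterate of the initialization minus $x^*_{\xi,\rho}$. For large $Q$ we have $\|x^*_{\xi,\rho}\|\le1$, so $\|z_0\|\le R_0:=\|x_{\rm init}\|+1$. Let $\nu$ be the first $k$ with $\|z_k\|>R_0+1$, capped at $Q^8$. Before time $\nu$, the stochastic gradients have norm at most $G:=2m\xi+L(R_0+2)$. By strong convexity,
$$\mathbb E[\langle z_{k+1}-z_k,z_k\rangle\mid\mathcal F_k]\le-\mu Q^{-5}\|z_k\|^2.$$

Apply Lemma 2.5 with $s=GQ^{-5}$, $R=\rho/4$, $\beta=\mu R/G$ and $D=\rho/2$. For large $Q$ we have $R\ge s/\beta$, and the exponent is $\beta D/(2s)=\mu Q/(16G^2)$. A union bound shows that, with probability at least $1-e^{-cQ}$,
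$$\|z_k\|\le\max\{R_0-k\mu Q^{-7}/16,\ \rho/2\}+\rho/2\qquad\text{for all }k\le\nu.$$
On this event $\nu=Q^8$, and $\|x_0-x^*_{\xi,\rho}\|\le\rho$ once $Q\ge16R_0/\mu$. Proposition 2.3 with $\delta=\rho$ now gives (3.3). ∎

Let $r_t:=\rho\omega^{-t}$, so that
$$Q\delta_t\le r_t,\qquad r_t/\delta_t=Q\omega^t,\qquad Qr_t^2=\delta_t.$$
For $u\in\mathcal T$, let $\Phi(u):=P\nabla F(u)$. This is the gradient of the restriction of $F$ to $\mathcal T$, and $\Phi(0)=0$. We call stage $t$ *admissible* if
$$\begin{gathered}\|Px_t\|\le\sqrt Q\,r_t,\qquad\|Pv_t\|\le\sqrt Q\,r_t,\qquad\|v_t\|\le Q^{-1/2},\\ \|P^\perp x_t\|\le C_0Q\delta_t,\qquad a_j^\top Px_t\le-(C_0+3)r_t\quad(j\in W).\end{gathered}\tag{3.4}$$

**Lemma 3.3.** *Let $C_1:=L(C_0+2)+1$. There is $c>0$ such that the following holds for large $Q$. If stage $t$ is admissible, then with conditional probability at least $1-\tau_te^{-cQ}$,*
$$\|P^\perp x_{t+1}\|\le Q\delta_{t+1},\qquad\|P(x_{t+1}-x_t)\|\le r_t,\tag{3.5}$$
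$$Px_{t+1}=Px_t-h_t\big(\Phi(Px_t)-Pv_t+\eta_t\big)\quad\text{with }\|\eta_t\|\le C_1r_t.\tag{3.6}$$

*Proof.* Condition on the history before stage $t$. Let $z_k:=P^\perp y_k$, and let $\nu$ be the first $k$ with $\|z_k\|>(C_0+1)Q\delta_t$, capped at $\tau_t$.

*Tangential part.* We show by induction that, on every sample path,
$$\|P(y_k-x_t)\|\le r_t\qquad\text{for all }k\le\nu.\tag{3.7}$$
This is clear for $k=0$. Suppose it holds up to some $k<\nu$. Then, for large $Q$,
$$\|y_k-Px_t\|\le(C_0+2)r_t,\qquad\|y_k\|\le2\sqrt Q\,r_t\le2Q^{-3/2}.\tag{3.8}$$
By (3.4) and (3.8), every constraint in $W$ has slack at least $r_t$ at $y_k$. So does every inactive constraint, since $\varsigma-2Q^{-3/2}\ge\rho$ for large $Q$. Using $e^{-u}\le6u^{-3}$, we get for all $j\notin B$ and $Q\ge6m\xi$ that
$$m\lambda_{\delta_t,j}(y_k)\le m\xi e^{-Q\omega^t}\le r_t.$$
In particular, $E_{\delta_t}(y_k)\le r_t$. Since $Pa_i=0$ for $i\in B$, we also have, whichever index is drawn,
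$$\|Pg_k-\Phi(Px_t)\|\le L\|y_k-Px_t\|+r_t\le C_1r_t.\tag{3.9}$$
The same bound holds at all earlier steps. By (3.1) and (3.2),
$$\|P(y_{k+1}-x_t)\|\le\frac3Q\big((L+1)\sqrt Q+C_1\big)r_t\le r_t$$
for large $Q$. This proves (3.7), and it shows that (3.8) and (3.9) hold for all $k<\nu$.

*Normal part.* For $k<\nu$,
$$z_{k+1}-z_k=-\delta_tP^\perp(g_k-v_t)+\rho(z_k-z_0),\qquad\rho\|z_k-z_0\|\le(2C_0+1)\delta_t/Q.$$
Since $\|g_k\|\le2m\xi+L\|y_k\|$, the increments have norm at most $s:=3m\xi\delta_t$ for large $Q$. Also, for large $Q$,
$$L\|y_k\|+E_{\delta_t}(y_k)+\|v_t\|+(2C_0+1)/Q\le\gamma/4.$$
Hence (2.1) gives
$$\mathbb E[\langle z_{k+1}-z_k,z_k\rangle\mid\mathcal F_k]\le-\delta_t\Big(\frac{3\gamma}4\|z_k\|-m\xi\delta_t\Big).$$
The right side is at most $-\gamma\delta_t\|z_k\|/2$ when $\|z_k\|\ge4m\xi\delta_t/\gamma$. We can therefore apply Lemma 2.5 with
$$\beta=\frac{\gamma}{6m\xi},\qquad R=\max\Big\{\frac{4m\xi\delta_t}{\gamma},\frac s\beta\Big\},\qquad D=\frac{Q\delta_t}4.$$
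Here $\beta D/(2s)=\gamma Q/(12m\xi)^2$, and $R+s\le Q\delta_t/4$ for large $Q$. So, with probability at least $1-\tau_te^{-cQ}$,
$$\|z_k\|\le\max\{C_0Q-k\gamma/8,\ Q/4\}\,\delta_t+Q\delta_t/4\qquad\text{for all }k\le\nu.$$

On this event $\nu=\tau_t$. Since $\tau_t\ge Q^2$ and $\omega^2\le2$, for large $Q$ we obtain $\|z_{\tau_t}\|\le Q\delta_t/2\le Q\delta_{t+1}$. Together with (3.7), this is (3.5). Finally, (3.6) follows by inserting (3.9) into (3.1) at $k=\tau_t$. ∎

*Proof of Theorem 3.1.* We show that every stage is admissible as long as the conclusions of Lemmas 3.2 and 3.3 have held so far. The total probability of a failure is then at most $(1+\sum_{t<T}\tau_t)e^{-cQ}\le K_Te^{-cQ}$.

Let $u:=Px_0$ and $u_t:=\omega^{-t}u$. Since $Q\delta_0=r_0=\rho$, (3.3) shows that stage $0$ is admissible for large $Q$. Its conclusions give, for $t\ge1$,
$$Pv_t=\omega^{-t}(\Phi(u)+\eta_0),\qquad\|P^\perp v_t\|\le(C_0+1)\rho/h_0\le(C_0+1)/Q.\tag{3.10}$$
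In particular, $\|Pv_t\|\le(LC_0\log Q+C_1)r_t$. Both conditions on $v_t$ in (3.4) thus hold for all $t$ when $Q$ is large.

To measure how far $\Phi$ is from being positively homogeneous, define
$$\chi:=\rho^{-1}\sup\big\{\|\Phi(\theta z)/\theta-\Phi(z)\|:\ z\in\mathcal T,\ \|z\|\le C_0\rho\log Q,\ 0<\theta\le1\big\}.$$
We always have $\chi\le2LC_0\log Q$. If $W\ne\emptyset$, then by Assumption 2.1 the maps $z\mapsto\Phi(\theta z)/\theta$ converge pointwise, as $\theta\downarrow0$, to a positively homogeneous map $\Phi'$. They are all $L$-Lipschitz, so the convergence is uniform on the unit sphere. Hence $\Phi(z)=\Phi'(z)+o(\|z\|)$, and $\chi=o(\log Q)$. Set
$$\kappa:=\max\{2,\ 2(\chi+2C_1+1)/\mu\}.$$
Then $\kappa=O(\log Q)$ in all cases, and $\kappa=o(\log Q)$ if $W\neq\emptyset$.

Let $\Delta_t:=Px_t-u_t$. We prove by induction on $t\ge1$ that
$$\|\Delta_t\|\le\kappa r_t.\tag{3.11}$$
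For $t=1$, (3.5) gives $\|\Delta_1\|\le r_0+\rho\|u\|\le2r_1$ for large $Q$. Now suppose (3.11) holds at $t$. Then
$$\|Px_t\|\le(C_0\log Q+\kappa)r_t,\qquad a_j^\top Px_t\le\big(\kappa-\tfrac12\log Q\big)r_t\quad(j\in W).$$
The previous stage gave $\|P^\perp x_t\|\le Q\delta_t$. Hence stage $t$ is admissible for large $Q$. By (3.6) and (3.10),
$$\begin{aligned}\Delta_{t+1}={}&\Delta_t-h_t\big(\Phi(u_t+\Delta_t)-\Phi(u_t)\big)\\&+h_t\big(\omega^{-t}\Phi(u)-\Phi(u_t)\big)+h_t(\omega^{-t}\eta_0-\eta_t)+(u_t-u_{t+1}).\end{aligned}$$
For $h_t\le1/L$, a gradient step contracts distances by the factor $1-\mu h_t$, so the first line has norm at most $(1-\mu h_t)\|\Delta_t\|$. The three terms on the second line have norms at most $h_t\chi r_t$, $2C_1h_tr_t$, and $\rho C_0r_t\log Q\le h_tr_t$, respectively. Therefore
$$\|\Delta_{t+1}\|\le(1-\mu h_t/2)\kappa r_t\le(1-\rho)\kappa r_t\le\kappa r_{t+1},$$
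where we used $Q\ge2/\mu$. This completes the induction.

It follows that $\|x_t\|\le(\sqrt Q+C_0)r_t\le\omega^{-t}\le2^{-t/Q^2}$ for all $t\le T$.

If $W=\emptyset$, then $w=0$ and all conditions indexed by $W$ are void. Every remaining constant is polynomially bounded in the quantities listed in the theorem. Every remaining condition on $Q$ is met once such a constant, possibly multiplied by $\log Q$, is at most a fixed positive power of $Q$. This proves the last assertion. ∎

Letting $Q$ grow slowly with the budget removes the need to know any problem constant beyond a valid $\xi$.

**Corollary 3.4.** *Let $Q=\lceil\log^2K\rceil$ and $T=\lfloor\sqrt K/2\rfloor$. For large $K$, Algorithm 1 is a fixed-coefficient method with at most $K$ steps. Its coefficients depend only on $K$ and satisfy $|c_{kj}|\le3Q$. Under Assumption 2.1, for every starting point and all sufficiently large $K$,*
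$$\mathbb P\left(\|x_T-x^*\|\le\exp\Big(-\frac{\sqrt K}{4\log^4K}\Big)\right)\ge1-Ke^{-c\log^2K}.$$
*Thus $O\big(\log^2(1/\epsilon)(\log\log(1/\epsilon))^8\big)$ stochastic gradients suffice for distance $\epsilon$, with probability tending to one as $\epsilon\to0$.*

*Proof.* For large $K$ we have $K_T\le K$ and $T\log2/Q^2\ge\sqrt K/(4\log^4K)$, so the error bound follows from Theorem 3.1.

It remains to bound the coefficients. Gradients from the initialization have coefficient $Q^{-5}$. By (3.1), any other gradient enters directly with a coefficient in $[0,3/Q]$. The vector $(x_0-x_1)/h_0$ is a convex combination of the gradients of stage $0$. It enters with the opposite sign and with total weight at most $\sum_{t\ge1}h_t\omega^{-t}\le3Q$. ∎

Under strict complementarity, the same algorithm also handles curved constraints, such as those studied in [14].

**Proposition 3.5.** *Let $F$ be $\mu$-strongly convex and $L$-smooth. Replace the constraints by $\varphi_i(x)\le0$, where each $\varphi_i$ is convex and $L$-smooth, and replace (1.3) by*
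$$g_\delta(x,i)=\nabla F(x)+m\xi\,\sigma(\varphi_i(x)/\delta)\nabla\varphi_i(x).$$
*Suppose $x^*$ has a KKT multiplier $\lambda^\circ$ with $0<\lambda_i^\circ<\xi$ for every active constraint. Then the error and probability bounds of Theorem 3.1 and Corollary 3.4 hold.*

*Proof.* Let $B$ be the active set, $W=\emptyset$, and $a_i=\nabla\varphi_i(0)$. Define $\mathcal T$ and $P$ as before, and $\gamma$ by (2.2). The stochastic gradients remain bounded on bounded sets, uniformly in $\delta$. Apart from this bound, linearity entered the proofs in two places.

The first is (2.1). For $i\in B$ and $t=a_i^\top x$, we have $|\varphi_i(x)-t|\le L\|x\|^2/2$, and so
$$t\,\sigma(\varphi_i(x)/\delta)\ge\max\{t,0\}-\delta-L\|x\|^2.$$
Since also $\|\nabla\varphi_i(x)-a_i\|\le L\|x\|$, the proof of Lemma 2.2 gives, for $\|x\|\le1$ and some constant $C$,
$$\langle\nabla F_{\xi,\delta}(x),P^\perp x\rangle\ge\big(\gamma-C\|x\|-CE_\delta(x)\big)\|P^\perp x\|-C(\delta+\|x\|^2).$$
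We used (2.1) only at $x^*_{\xi,\delta}$, where $\|x\|^2=O(\delta)$, and at inner iterates, where $\|y_k\|^2\le4Qr_t^2=4\delta_t$. So only the constants change.

The second is the identity $Pa_i=0$ for $i\in B$, which becomes $\|P\nabla\varphi_i(x)\|\le L\|x\|$. This suffices for Proposition 2.3, and hence for Lemma 3.2. In (3.9), we enlarge $C_1$ and replace $\Phi$ by
$$\Phi_k(u):=P\nabla F(u)+\theta_kP\nabla\varphi_{i_k}(u),$$
where $\theta_k:=m\xi\sigma(\varphi_{i_k}(y_k)/\delta_t)$ if $i_k\in B$, and $\theta_k:=0$ otherwise. Each $\Phi_k$ is the gradient of a $\mu$-strongly convex, $(1+m\xi)L$-smooth function on $\mathcal T$ that is minimized at $0$. The same is true of convex combinations. Lemma 3.3 therefore holds with $\Phi$ in (3.6) replaced by such a combination.

Stage $0$ now gives $\|Pv_t\|\le C_2r_t\log Q$ for a constant $C_2$. Each admissible stage gives
$$\|Px_{t+1}\|\le(1-\mu h_t)\|Px_t\|+h_t(C_2\log Q+C_1)r_t.$$
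The induction used for (3.11) yields $\|Px_t\|\le\kappa r_t$ with $\kappa=\max\{C_0\log Q,\ 2(C_2\log Q+C_1)/\mu\}$. All stages are thus admissible for large $Q$, and the conclusions follow as before. ∎

## 4. Lower Bound for Fixed-Coefficient Methods

We now show that the square root in Corollary 3.4 cannot be improved. Let $J$ be the $d\times d$ matrix with ones immediately above and below the diagonal and zeros elsewhere, and let $H:=(3I+J)^{-1}$. With $e_1,\dots,e_d$ the standard basis, consider
$$\min_{x,x'\in\mathbb R^d}\ \tfrac12x^\top Hx+\tfrac12x'^\top Hx'-e_1^\top x'\qquad\text{s.t.}\quad e_1^\top x\le0,\quad-e_1^\top x\le0.\tag{4.1}$$
The solution is $x^*=(0,H^{-1}e_1)$, and $\|x^*\|\le5$. Assumption 2.1 holds with $\mu=1/5$, $L=1$, $W=\emptyset$ and $\gamma=\xi$. For fixed $\xi$ and starting point $0$, Theorem 3.1 and Corollary 3.4 therefore apply to (4.1) uniformly in $d$.

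**Theorem 4.1.** *Let $\xi\ge1$, $\Gamma\ge1$, and $\Theta:=6K\Gamma\le e^K$. Consider (4.1) with $d=\lceil\sqrt{K/\log\Theta}\rceil$. Every $K$-step fixed-coefficient method with $y_0=0$ and $|c_{kj}|\le\Gamma$, with arbitrary smoothness parameters, satisfies*
$$\mathbb P\Big(\|y_K-x^*\|>\exp\big(-4\sqrt{K\log\Theta}\big)\Big)>\frac1{10}.$$

The proof shows that an accurate method must make $d$ independent linear combinations of the sampled penalty terms very small. The next lemma limits how small they can be. Its determinant argument, given in Appendix A, is a finite-horizon relative of Bode's sensitivity integral; see [16] for information-theoretic versions of that principle.

**Lemma 4.2.** *Let $\zeta_0,\dots,\zeta_{K-1}$ be independent uniform signs. Let $q\in\mathbb R^K$ be such that each $q_j-\zeta_j$ is a function of $\zeta_0,\dots,\zeta_{j-1}$ with values in $[-1,1]$. If $\Pi$ is a deterministic orthogonal projection of rank $d\ge1$, then*
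$$\mathbb P\big(\|\Pi q\|\le2^{-K/d-1}\big)<9/10.$$

*Proof of Theorem 4.1.* Let $\epsilon:=\Theta^{-d}2^{-K/d-1}$. The choice of $d$ and the inequalities $1\le\log\Theta\le K$ give $\log(1/\epsilon)\le4\sqrt{K\log\Theta}$. Suppose, for a contradiction, that $\|y_K-x^*\|\le\epsilon$ with probability at least $9/10$.

*Step 1: the output is linear in the penalty terms.* Write $y_k=(x_k,x_k')$. Let $\zeta_j=1$ if the first constraint is drawn at step $j$, and $\zeta_j=-1$ otherwise. Since $-\sigma(-t)=\sigma(t)-1$,
$$g_{\delta_j}(y_j,i_j)=(Hx_j+\xi q_je_1,\ Hx_j'-e_1),\qquad q_j:=\zeta_j+2\sigma(e_1^\top x_j/\delta_j)-1.$$
The vector $q$ satisfies the hypothesis of Lemma 4.2.

Define polynomials in $H$ by the backward recursion
$$U_j:=c_{Kj}I-H\sum_{k=j+1}^{K-1}c_{kj}U_k,\qquad j=K-1,\dots,0.$$
Suppose vectors $z_k$, $g_k$, $f_k$ satisfy $z_k=-\sum_{j<k}c_{kj}g_j$ and $g_k=Hz_k+f_k$. Then $f_k=g_k+H\sum_{j<k}c_{kj}g_j$, and exchanging the order of summation gives
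$$\sum_{k<K}U_kf_k=\sum_{j<K}c_{Kj}g_j=-z_K.\tag{4.2}$$
Let $M$ be the deterministic $d\times K$ matrix with columns $U_je_1$, and let $\mathbf 1\in\mathbb R^K$ be the all-ones vector. Applying (4.2) to the two blocks gives
$$x_K=-\xi Mq,\qquad x_K'=M\mathbf 1.$$
Consequently, the deterministic vector $r:=H^{-1}e_1-M\mathbf 1$ has $\|r\|\le\epsilon$, and $\|Mq\|\le\epsilon$ with probability at least $9/10$.

*Step 2: $M$ has no very small singular value.* Let $\mathbf c:=(c_{Kj})_{j<K}$, and let $\mathbf C$ be the strictly lower triangular $K\times K$ matrix with entries $c_{kj}$. The recursion for $U_j$ says that $M=e_1\mathbf c^\top-HM\mathbf C$. Multiplying by $H^{-1}=3I+J$ and substituting $H^{-1}e_1=M\mathbf 1+r$ gives
$$JM=MN+r\mathbf c^\top,\qquad N:=\mathbf 1\mathbf c^\top-\mathbf C-3I.\tag{4.3}$$
Here $\|N\|\le2K\Gamma+3\le5K\Gamma$.

Define $p_0:=0$, $p_1:=\mathbf 1$, and $p_{l+1}:=Np_l-p_{l-1}$. By induction, $\|p_l\|\le\sqrt K\,\Theta^{l-1}$. Put $e_0:=0$ and $s_l:=H^{-1}e_l-Mp_l$, so that $s_0=0$ and $s_1=r$. For $1\le l<d$ we have $e_{l+1}=Je_l-e_{l-1}$. Since $J$ commutes with $H^{-1}$, (4.3) gives
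$$s_{l+1}=Js_l-s_{l-1}+(\mathbf c^\top p_l)\,r.$$
Using $\|J\|\le2$ and $|\mathbf c^\top p_l|\le K\Gamma\Theta^{l-1}$, another induction gives $\|s_l\|\le\epsilon\Theta^{l-1}$.

Let $X:=[p_1,\dots,p_d]$. Bounding operator norms by sums of column norms, we obtain
$$\|X\|\le\Theta^d/5,\qquad\|H^{-1}-MX\|\le\epsilon\Theta^d/5\le1/5.$$
Since $H^{-1}\succeq I$, every unit vector $z\in\mathbb R^d$ satisfies $\|X^\top M^\top z\|\ge4/5$. Hence $\|M^\top z\|\ge\Theta^{-d}$.

*Step 3: conclusion.* By Step 2, the orthogonal projection $\Pi$ onto the row space of $M$ has rank $d$, and $\|\Pi q\|\le\Theta^d\|Mq\|$. By Step 1, $\|\Pi q\|\le2^{-K/d-1}$ with probability at least $9/10$. This contradicts Lemma 4.2. ∎

When $\Gamma$ is polynomial in $K$, Theorem 4.1 shows that $\Omega\big(\log^2(1/\epsilon)/\log\log(1/\epsilon)\big)$ samples are necessary. This matches Corollary 3.4 up to powers of $\log\log(1/\epsilon)$.

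*Remark 4.3.* Sampling the objective is much more costly than sampling the constraints. Take the unconstrained problem with $F(x)=\frac12(x-1)^2$, sample one of the two components $F(x)\pm x$ at each step, and start at $0$. By (4.2), a fixed-coefficient method returns $y_K=\sum_jU_j(1-\zeta_j)$ with deterministic scalars $U_j$. By Cauchy–Schwarz,
$$\mathbb E(y_K-1)^2=\Big(1-\sum_jU_j\Big)^2+\sum_jU_j^2\ge\frac1{K+1}.$$
This is the familiar statistical barrier. Theorem 3.1 shows that the penalty terms are not subject to it.

## 5. Conclusions

Variance reduction is not needed for the constraint terms of the softplus reformulation. Predetermined linear combinations of plain stochastic gradients reach distance $\epsilon$ with $\tilde O(\log^2(1/\epsilon))$ samples. The exponent $2$ is optimal among such methods with polynomially bounded coefficients.

These results determine the dependence on $\epsilon$ only. We have not optimized the powers of $Q$ or the dependence on $m$, and we report no numerical experiments. Without strict complementarity, the proof needs $\log Q$ to exceed a problem constant, so the fast regime may begin very late. We do not treat the nonsmooth proximal term or the boundary case $\xi=\bar\xi$ allowed in [13]. The lower bound uses instances whose dimension grows with $K$, and it does not exclude linear convergence with exponentially large coefficients.

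## Appendix A. Deferred Proofs

### A.1. Proof of Lemma 2.5

For $z\ne0$, concavity of the square root gives
$$\|z+\Delta\|\le\|z\|+\frac{2\langle\Delta,z\rangle+\|\Delta\|^2}{2\|z\|}.$$
On $\{k<\nu,\ \|z_k\|\ge R\}$, the increment $\|z_{k+1}\|-\|z_k\|$ therefore has conditional mean at most $-\beta s+s^2/(2R)\le-\beta s/2$. It also lies in $[-s,s]$. With $\vartheta:=\beta/(2s)$, Hoeffding's lemma gives on this event
$$\mathbb E\big[e^{\vartheta(\|z_{k+1}\|-\|z_k\|)}\mid\mathcal F_k\big]\le e^{-\vartheta\beta s/2+\vartheta^2s^2/2}=e^{-\beta^2/8}.$$

On $\{k<\nu,\ \|z_k\|<R\}$ we have $\|z_{k+1}\|\le R+s$. Thus $V_k:=\mathbb E[e^{\vartheta\|z_k\|}\mathbf 1_{\{k\le\nu\}}]$ satisfies $V_{k+1}\le e^{-\beta^2/8}V_k+e^{\vartheta(R+s)}$. Since $1-e^{-\beta^2/8}\ge\beta^2/16$,
$$V_k\le e^{\vartheta(\|z_0\|-k\beta s/4)}+16\beta^{-2}e^{\vartheta(R+s)}.$$
Markov's inequality completes the proof. ∎

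### A.2. Proof of Lemma 4.2

Let $\theta:=2^{-K/d-1}$, and suppose that $\mathcal E:=\{\|\Pi q\|\le\theta\}$ has probability at least $9/10$. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for probability and expectation conditional on $\mathcal E$, and let $\pi_j:=\tilde{\mathbb E}[\zeta_j\mid\zeta_0,\dots,\zeta_{j-1}]$. The chain rule for relative entropy and Pinsker's inequality give
$$\frac12\sum_j\tilde{\mathbb E}\pi_j^2\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\log\frac1{\mathbb P(\mathcal E)}\le\frac19.$$

The matrix $\Sigma:=\tilde{\mathbb E}[qq^\top]$ is the Gram matrix of $q_0,\dots,q_{K-1}$ in $L^2(\tilde{\mathbb P})$. Its determinant is the product over $j$ of the squared distance from $q_j$ to the span of its predecessors. That span consists of functions of $\zeta_0,\dots,\zeta_{j-1}$, and the squared distance from $q_j$ to the space of all such functions is $1-\tilde{\mathbb E}\pi_j^2$. Therefore
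$$\det\Sigma\ge\prod_j\big(1-\tilde{\mathbb E}\pi_j^2\big)\ge1-\sum_j\tilde{\mathbb E}\pi_j^2\ge\frac79.$$

Now express $\Sigma$ in an orthonormal basis whose first $d$ vectors span the range of $\Pi$. The first $d$ diagonal entries are at most $\theta^2$. The others sum to at most $4K$, because $|q_j|\le2$. By the arithmetic–geometric mean inequality, their product is at most $(4K/(K-d))^{K-d}\le4^{K-d}e^d\le4^K$; the last bound also holds when $d=K$. Hadamard's inequality then gives
$$\det\Sigma\le\theta^{2d}4^K=4^{-d}\le\frac14,$$
a contradiction. ∎
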